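\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\dt}{\Delta t}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\newtheorem{remark}{\textbf{Remark}}

\title{Convergence of a finite difference scheme to weak solutions of mean field games: a short proof by the discrete heat kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean field games with a positive viscosity are described by a Bellman equation coupled with a Fokker-Planck equation. Achdou and Porretta have shown that, on the two-dimensional torus, the solutions of a monotone finite difference scheme converge along a subsequence to a weak solution of this system. Their theorem covers continuous local couplings which are bounded from below, and convex numerical Hamiltonians satisfying structure conditions of at most quadratic type. We give a short and self-contained proof of this theorem, under the same assumptions. All the compactness is drawn from one linear fact: the discrete heat kernel and its first differences converge strongly in space-time Lebesgue spaces.
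\end{abstract}

\section{Introduction}
The theory of mean field games, due to Lasry and Lions \cite{LL} and to Huang, Caines and Malham\'e \cite{HCM}, deals with Nash equilibria in large populations of small players. When the cost depends locally on the density $m$ of the population, an equilibrium is described by the system
\begin{align}
\partial_t u-\nu\Delta u+H(x,\nabla u)&=F(m), \label{HJ}\\
\partial_t m+\nu\Delta m+\diver\bigl(m\,H_p(x,\nabla u)\bigr)&=0, \label{FP}
\end{align}
in $Q=(0,T)\times\T^2$, together with
\begin{equation}\label{data}
u(0,\cdot)=u_0,\qquad m(T,\cdot)=m_T .
\end{equation}
Here $\T^2$ is the unit torus, $\nu>0$, and $u$ is the value function of a player. For a general coupling $F$ and a superlinear Hamiltonian $H$, the natural framework is that of weak solutions, see \cite{LL,P}.

A finite difference scheme which retains the structure of (\ref{HJ})--(\ref{data}) was designed by Achdou and Capuzzo-Dolcetta \cite{ACD}. Its convergence to classical solutions is studied in \cite{ACCD}, and error estimates for another scheme are given in \cite{BLP}. Achdou and Porretta \cite{AP} proved that, up to a subsequence, the scheme of \cite{ACD} converges to a weak solution, whose existence need not be known beforehand; see also the survey \cite{AL}. Their result is Theorem~\ref{main} below, and its assumptions are listed in \S~\ref{sec:main}.

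We know of no proof other than that of \cite{AP}. There, the compactness of $m$ comes from discrete entropy estimates and from the discrete Aubin-Simon lemma of \cite{GLL}. The compactness of the gradient of $u$ needs a separate argument, which combines truncations, auxiliary discrete problems and the stability theory of equations with measure data \cite{BG}. (Truncations are also the main tool in the recent work \cite{BS} on finite elements with $L^1$ data.) The limit in the Bellman equation is taken with exponential test functions, a further energy estimate and a lemma on regularization in time. Finally, the continuity in time of the limit is taken from \cite{P}.

The purpose of the present paper is to give a simpler proof. We regard the two discrete equations as heat equations, the first with a source bounded in $L^1$, the second with the divergence of such a source. By Duhamel's formula, $u$, its discrete gradient and $m$ are convolutions of bounded measures with the discrete heat kernel or with its first differences. These kernels are explicit, and they converge strongly. This yields at once the convergence of the three sequences and the linear equations solved by their limits. No discrete entropy inequality, Aubin-Simon lemma or truncation is needed. The nonlinear term of the Bellman equation is then identified from one pointwise inequality for $\exp(-\lambda u)$ and the Cauchy-Schwarz inequality. Only textbook analysis is used.

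Several ideas are borrowed. The energy identity in Lemma~\ref{lem:energy} is that of Lasry and Lions, and is used in \cite{AP} together with a lower bound on $u$. Applying Fatou's lemma twice, the second time with an exponential weight, is the method of Boccardo, Murat and Puel \cite{BMP}, brought to this scheme in \cite{AP}; in \S~\ref{sec:bellman} we only carry it out in a shorter way. Lemma~\ref{lem:compact} is a discrete counterpart of the classical $L^1$-compactness of the heat equation, see Baras and Pierre \cite{BP}. For the kernel which is continuous in time, bounds like those of Lemma~\ref{lem:kernel} are known, see \cite[Proposition 3.1]{FKP}. Regularity results like Lemma~\ref{lem:FP} are in \cite{P}, and inequality (\ref{TV}) is a variant of the total variation bounds of \cite{BRS}. All that we need from these sources is proved below.

The scheme and the theorem are recalled in \S~\ref{sec:scheme} and \S~\ref{sec:main}. The a priori estimates are obtained in \S~\ref{sec:est} and the compactness lemma in \S~\ref{sec:comp}. We pass to the limit in \S~\ref{sec:limit}.

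\section{The finite difference scheme}\label{sec:scheme}
Let $N$ and $1/h$ be positive integers, $\dt=T/N$, $t_n=n\dt$ and $\T_h^2=(h\Z/\Z)^2$. A function on $\T^2_h$ is identified with the function on $\T^2$ which is constant on each square of side $h$ centered at a node. We write $\|\cdot\|_p$ for the norm of $L^p(\T^2)$, $(\cdot,\cdot)$ for the scalar product of $L^2(\T^2)$, and $r^\pm=\max(\pm r,0)$.

\paragraph{Difference operators}
For $e\in\{\pm e_1,\pm e_2\}$, let $S_ez(x)=z(x+he)$ and $D_e=(S_e-I)/h$. Sums and products over $e$ run over these four vectors. For a scalar $z$ and an $\R^4$-valued $w$, set
\begin{gather*}
\Delta_hz=\frac1h\sum_eD_ez,\qquad
\nabla_hz=\bigl(D_{e_1}z,\,-D_{-e_1}z,\,D_{e_2}z,\,-D_{-e_2}z\bigr),\\
\diver_hw=-D_{-e_1}w_1+D_{e_1}w_2-D_{-e_2}w_3+D_{e_2}w_4 .
\end{gather*}
Thus $\Delta_h$ is the five point Laplacian, $\nabla_h z$ lists the forward and backward differences of $z$, and $(\diver_hw,z)=-(w,\nabla_hz)$. For $p\in\R^2$, let $Jp=(p_1,p_1,p_2,p_2)$.

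\paragraph{Numerical Hamiltonian}
The function $g:\T^2\times\R^4\to\R$ is subject to the following conditions:
\begin{description}
\item ($\mathbf{g_1}$) $g(x,q)$ is nonincreasing in $q_1,q_3$ and nondecreasing in $q_2,q_4$. In other words, $g(x,\nabla_hz)$ is a nonincreasing function of each $D_ez$.
\item ($\mathbf{g_2}$) $g(x,Jp)=H(x,p)$.
\item ($\mathbf{g_3}$) $g$ is continuous, and is $C^1$ in $q$.
\item ($\mathbf{g_4}$) $g$ is convex in $q$.
\end{description}

\paragraph{The discrete system}
The unknowns are grid functions $u^n$ and $m^n\ge0$, $0\le n\le N$. At every node $x$ and for $0\le n<N$,
\begin{align}
\frac{u^{n+1}-u^n}{\dt}-\nu\Delta_hu^{n+1}+g(x,\nabla_hu^{n+1})&=F(m^n), \label{dHJ}\\
\frac{m^{n+1}-m^n}{\dt}+\nu\Delta_hm^{n}+\diver_h\bigl(m^ng_q(\cdot,\nabla_hu^{n+1})\bigr)&=0, \label{dFP}
\end{align}
and
\begin{equation}\label{ddata}
u^0(x)=u_0(x),\qquad m^N(x)=\frac1{h^2}\int_{|y-x|_\infty\le h/2}m_T(y)\,dy .
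\end{equation}
The last term in (\ref{dFP}) is the transport operator ${\mathcal T}(u^{n+1},m^n)$ of \cite{AP}. For the existence of discrete solutions, see \cite{ACD}.

\section{Assumptions and statement of the main result}\label{sec:main}
From now on, $\nu>0$ and
\begin{itemize}
\item $u_0\in C(\T^2)$, and $m_T$ is a bounded probability density;
\item $F:[0,\infty)\to\R$ is continuous and bounded from below;
\item $g$ satisfies ($\mathbf{g_1}$)--($\mathbf{g_4}$) and, for some positive constants $c_1,\dots,c_4$,
\[
(\mathbf{g_5})\qquad g_q(x,q)\cdot q-g(x,q)\ge c_1|g_q(x,q)|^2-c_2,\qquad |g_q(x,q)|\le c_3|q|+c_4 .
\]
\end{itemize}
By ($\mathbf{g_2}$), $H$ is then continuous, and is convex and $C^1$ in $p$.

\begin{theorem}[Achdou and Porretta]\label{main}
Consider solutions of (\ref{dHJ})--(\ref{ddata}) for a sequence of steps $(h,\dt)\to(0,0)$. Let $u_h$ and $m_h$ be the functions on $Q$ equal to $u^{n+1}$ and $m^n$ for $t_n<t\le t_{n+1}$. There exist $\tilde u,\tilde m$, belonging to $L^\alpha(0,T;W^{1,\alpha}(\T^2))$ for every $\alpha\in[1,\frac43)$, such that, along a subsequence, $u_h\to\tilde u$ and $m_h\to\tilde m$ in $L^\beta(Q)$ for every $\beta\in[1,2)$. Moreover,
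\begin{itemize}
\item[(i)] $H(\cdot,\nabla\tilde u)$, $\tilde mF(\tilde m)$ and $\tilde m\,[H_p(\cdot,\nabla\tilde u)\cdot\nabla\tilde u-H(\cdot,\nabla\tilde u)]$ belong to $L^1(Q)$;
\item[(ii)] equations (\ref{HJ}) and (\ref{FP}) hold for $(\tilde u,\tilde m)$ in the sense of distributions;
\item[(iii)] $\tilde u,\tilde m\in C([0,T];L^1(\T^2))$, $\tilde u(0)=u_0$ and $\tilde m(T)=m_T$.
\end{itemize}
\end{theorem}

No relation between $h$ and $\dt$ is imposed. Below, $\alpha$ and $\beta$ always denote exponents in $[1,\frac43)$ and $[1,2)$. The constants $C$ may depend on the data and on the exponents, but not on $h$, $\dt$ or the discrete solution.

We record three consequences of the assumptions. First, for every grid function $z$,
\begin{equation}\label{growth}
-C(1+|\nabla_hz|)\le g(x,\nabla_hz)\le C_0\Bigl(1+\sum_e\bigl((D_ez)^-\bigr)^2\Bigr).
\end{equation}
The lower bound follows from convexity, since $|g_q(x,0)|\le c_4$. For the upper bound, replace each $D_ez$ by $-(D_ez)^-$, which can only increase $g$, and integrate the bound on $g_q$. Second, $g_q$ is jointly continuous. Indeed, if $(x_k,q_k)\to(x,q)$, every limit point of the bounded sequence $g_q(x_k,q_k)$ is a subgradient of $g(x,\cdot)$ at $q$, hence equals $g_q(x,q)$. Third, differentiating ($\mathbf{g_2}$) gives
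\begin{equation}\label{Hp}
J^\top g_q(x,Jp)=H_p(x,p).
\end{equation}

\section{A priori estimates}\label{sec:est}

\subsection{The discrete heat kernel}
Let $R=(I-\nu\dt\,\Delta_h)^{-1}$. The solution of
\begin{equation}\label{heat}
\frac{z^{n+1}-z^n}{\dt}-\nu\Delta_hz^{n+1}=\theta^n,\qquad 0\le n<N,
\end{equation}
is given by Duhamel's formula
\begin{equation}\label{duhamel}
z^n=R^nz^0+\dt\sum_{j=1}^nR^j\theta^{n-j},\qquad R^jz(x)=h^2\sum_{y\in\T_h^2}K^j(x-y)z(y),
\end{equation}
where $K^j=R^jK^0$ and $K^0=h^{-2}1_{\{0\}}$.

\begin{lemma}\label{lem:kernel}
For $1\le p<2$ and $1\le n\le N$,
\begin{equation}\label{Kbound}
\|K^n\|_p\le C\,t_n^{\frac1p-1},\qquad \|D_eK^n\|_p\le C\,t_n^{\frac1p-\frac32}.
\end{equation}
\end{lemma}
\begin{proof}
For $t>0$, let $s=\nu t/h^2$, and let $\pi_j=\exp(-s)s^j/j!$ be the Poisson weights, with $\pi_{-1}=0$. Then
\[
\exp(\nu t\Delta_h)=\prod_eA_e,\qquad A_e=\exp\bigl(s(S_e-I)\bigr)=\sum_{j\ge0}\pi_jS_e^j .
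\]
The $A_e$ are commuting contractions of $L^p$. Since $\pi_{j-1}=\pi_j\,j/s$ and the Poisson law has mean and variance $s$, the norm of $D_eA_e$ on $L^p$ is at most
\begin{equation}\label{poisson}
\frac1h\sum_{j\ge0}|\pi_{j-1}-\pi_j|=\frac1{hs}\sum_{j\ge0}\pi_j|j-s|\le\frac1{h\sqrt s}=\frac1{\sqrt{\nu t}} .
\end{equation}
Let $k_t=\exp(\nu t\Delta_h)K^0$, so that $\|k_t\|_1=1$. In one variable, the maximum of $|z|$ is at most the mean of $|z|$ plus the total variation of $z$. Using this in each variable, and then (\ref{poisson}), we get
\[
\|k_t\|_\infty\le\|k_t\|_1+\|D_{e_1}k_t\|_1+\|D_{e_2}k_t\|_1+\|D_{e_1}D_{e_2}k_t\|_1\le C(1+t^{-1}).
\]
Interpolation and (\ref{poisson}) now give
\[
\|k_t\|_p\le C\bigl(1+t^{\frac1p-1}\bigr),\qquad
\|D_ek_t\|_p\le Ct^{-\frac12}\|k_{t/2}\|_p\le C\bigl(1+t^{\frac1p-\frac32}\bigr).
\]
Finally, as one sees by diagonalizing $\Delta_h$,
\[
K^n=\frac1{\Gamma(n)}\int_0^\infty k_{r\dt}\;r^{n-1}\exp(-r)\,dr .
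\]
Since $\Gamma(n-\gamma)/\Gamma(n)\le C_\gamma n^{-\gamma}$ for $0\le\gamma<1$, and $t_n\le T$, (\ref{Kbound}) follows.
\end{proof}

Let $K_h$ be the function on $Q$ equal to $K^{n+1}$ for $t_n<t\le t_{n+1}$. By (\ref{Kbound}),
\begin{equation}\label{dom}
\|K_h(t)\|_\beta^\beta\le Ct^{1-\beta},\qquad \|D_eK_h(t)\|_\alpha^\alpha\le Ct^{1-\frac{3\alpha}2}.
\end{equation}
The right hand sides are integrable on $(0,T)$, because $\beta<2$ and $\alpha<\frac43$.

\subsection{Estimates from the discrete Bellman equation}
For $0\le n<N$, set
\begin{align*}
f^n&=F(m^n)-g(\cdot,\nabla_hu^{n+1}), & b^n&=g_q(\cdot,\nabla_hu^{n+1}),\\
\ell^n&=b^n\cdot\nabla_hu^{n+1}-g(\cdot,\nabla_hu^{n+1}), & w^n&=m^nb^n,
\end{align*}
and let $f_h,b_h,\ell_h,w_h$ take these values for $t_n<t\le t_{n+1}$. Then $u$ solves (\ref{heat}) with $\theta^n=f^n$, and $z^n=m^{N-n}$ solves (\ref{heat}) with $\theta^n=\diver_hw^{N-1-n}$. Summing (\ref{dFP}) over the grid shows that $\|m^n\|_1=1$.

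\begin{lemma}\label{lem:barrier}
If $\phi\in C^2(\T^2)$ and $\phi\le u_0$, then $u^n\ge\phi-C_\phi t_n$ on $\T^2_h$, with $C_\phi$ independent of $h$ and $\dt$. In particular, $u^n\ge-C$.
\end{lemma}
\begin{proof}
At a node where $u^{n+1}-\phi$ is minimal, $D_eu^{n+1}\ge D_e\phi$ for all $e$. At this node, (\ref{dHJ}) and ($\mathbf{g_1}$) yield
\[
\frac{u^{n+1}-u^n}{\dt}\ge\nu\Delta_h\phi-g(x,\nabla_h\phi)+\inf F\ge-C_\phi .
\]
Hence $\min(u^{n+1}-\phi)\ge\min(u^n-\phi)-C_\phi\dt$, and we conclude by induction.
\end{proof}

The next lemma would follow by summing (\ref{dHJ}) if $g$ were bounded from below. This is not assumed, so we add a Gronwall argument.

\begin{lemma}\label{lem:L1}
For $\dt$ small enough, $\|f_h\|_{L^1(Q)}\le C\Phi$, where $\Phi=1+\|F(m_h)\|_{L^1(Q)}$.
\end{lemma}
\begin{proof}
Let $\Sigma_n=\dt\sum_{k<n}\|f^k\|_1$. We have $|f^k|=2(f^k)^+-f^k$, and $\dt\sum_{k<n}(f^k,1)=(u^n-u^0,1)\ge-C$ by Lemma~\ref{lem:barrier}. We bound $(f^k)^+$ by (\ref{growth}), and then use (\ref{duhamel}) and (\ref{Kbound}) with $p=1$:
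\[
\Sigma_n\le C\Phi+C\dt\sum_{k=1}^n\|\nabla_hu^k\|_1\le C\Phi+C\dt\sum_{j=1}^nt_j^{-1/2}\,\Sigma_{n+1-j}.
\]
For $\kappa>0$ and $\dt\le1/\kappa$, the number $M=\max_n\exp(-\kappa t_n)\Sigma_n$ therefore satisfies
\[
M\le C\Phi+CM\int_0^\infty t^{-1/2}\exp(-\kappa t)\,dt=C\Phi+CM\sqrt{\pi/\kappa},
\]
with $C$ independent of $\kappa$. It suffices to fix $\kappa$ large enough.
\end{proof}

We assume henceforth that $\dt$ is as small as this lemma requires.

\subsection{Estimates from the discrete Fokker-Planck equation}

\begin{lemma}\label{lem:energy}
We have
\begin{equation}\label{energy}
\int_Q m_h\bigl(|\ell_h|+|b_h|^2+|F(m_h)|\bigr)+\int_Q|f_h|\le C,
\end{equation}
and the functions $F(m_h)$ are equi-integrable.
\end{lemma}
\begin{proof}
Take the scalar products of (\ref{dHJ}) with $m^n$ and of (\ref{dFP}) with $u^{n+1}$, add them, and sum over $n$:
\[
\int_Qm_h\bigl(\ell_h+F(m_h)\bigr)=(u^N,m^N)-(u^0,m^0)\le\|m_T\|_\infty\|u^N\|_1+\|u_0\|_\infty .
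\]
By (\ref{duhamel}), (\ref{Kbound}) and Lemma~\ref{lem:L1}, $\|u^N\|_1\le C\Phi$. Since $\ell_h\ge c_1|b_h|^2-c_2$ and $F$ is bounded from below, the left hand side of (\ref{energy}) is at most $C\Phi$. Now, for every $\Lambda>0$,
\[
|F(m_h)|\le\frac1\Lambda\,m_h|F(m_h)|+\max_{[0,\Lambda]}|F| .
\]
With $\Lambda$ fixed large enough, this gives $\Phi\le C$, hence (\ref{energy}). With $\Lambda$ arbitrary, it then gives the equi-integrability.
\end{proof}

\begin{lemma}\label{lem:m}
We have $\|m_h\|_{L^\beta(Q)}+\|w_h\|_{L^\alpha(Q)}\le C$.
\end{lemma}
\begin{proof}
We may link the exponents by $\frac2\alpha=1+\frac1\beta$, since this relation maps $\beta\in[1,2)$ onto $\alpha\in[1,\frac43)$. H\"older's inequality and (\ref{energy}) give
\[
\|w_h\|_{L^\alpha(Q)}\le\|\sqrt{m_h}\,b_h\|_{L^2(Q)}\|\sqrt{m_h}\|_{L^{2\beta}(Q)}\le C\|m_h\|_{L^\beta(Q)}^{1/2}.
\]
Write (\ref{duhamel}) for $m^{N-n}$, and let the differences in $\diver_h$ act on the kernel. Young's convolution inequality on $\dt\,\Z\times\T_h^2$ and (\ref{dom}) yield
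\[
\|m_h\|_{L^\beta(Q)}\le C\|m_T\|_\infty+\sum_e\|D_eK_h\|_{L^\alpha(Q)}\|w_h\|_{L^\alpha(Q)}\le C+C\|m_h\|_{L^\beta(Q)}^{1/2}.
\]
Both bounds follow.
\end{proof}

\section{An $L^1$-compactness result}\label{sec:comp}
Let $\cL=\partial_t-\nu\Delta$, let $P_t=\exp(\nu t\Delta)$ be the heat semigroup on $\T^2$, and let $K(t,\cdot)$ be its kernel.

\begin{lemma}\label{lem:Kconv}
As $h,\dt\to0$, $K_h\to K$ in $L^\beta(Q)$ and $D_eK_h\to e\cdot\nabla K$ in $L^\alpha(Q)$.
\end{lemma}
\begin{proof}
Fix $t\in(0,T)$, and define $n$ by $t_{n-1}<t\le t_n$. At the nodes,
\[
K^n(x)=\sum_\xi\bigl(1+\nu\dt\,a_h(\xi)\bigr)^{-n}\exp(2i\pi\xi\cdot x),\qquad
a_h(\xi)=\frac4{h^2}\sum_{k=1}^2\sin^2(\pi h\xi_k),
\]
where $\xi$ runs over $\Z^2\cap(-\frac1{2h},\frac1{2h}]^2$. The coefficient of index $\xi$ tends to $\exp(-4\pi^2\nu t|\xi|^2)$, which is that of $K(t,\cdot)$. As soon as $n\ge2$, it is at most $(1+8\nu t|\xi|^2)^{-2}$, because $a_h(\xi)\ge16|\xi|^2$ and $(1+a)^{n/2}\ge1+na/2$ for $a\ge0$. The operator $D_e$ multiplies it by a factor which tends to $2i\pi\xi\cdot e$ and has modulus at most $2\pi|\xi|$. By dominated convergence in the series, $K_h(t)\to K(t)$ and $D_eK_h(t)\to e\cdot\nabla K(t)$ uniformly on $\T^2$. The bounds (\ref{dom}) therefore hold for the limits too, and dominated convergence in $t$ ends the proof.
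\end{proof}

For $G\in L^p(Q)$, extended by $0$ for $t\le0$, and for a finite signed measure $\sigma$ on $\overline Q$, let $G*\sigma$ be the convolution in $(t,x)$, restricted to $Q$. It satisfies
\begin{equation}\label{young}
\|G*\sigma\|_{L^p(Q)}\le\|G\|_{L^p(Q)}\,|\sigma|(\overline Q).
\end{equation}

\begin{lemma}\label{lem:compact}
Let $(z^n)$ solve (\ref{heat}), and let $z_h=z^{n+1}$ and $\theta_h=\theta^n$ for $t_n<t\le t_{n+1}$. Assume that, as $h,\dt\to0$, $z^0\to z_0$ in $L^1(\T^2)$, and that $\theta_h$ is bounded in $L^1(Q)$ and converges weakly-$*$ to a measure $\sigma$ on $\overline Q$. Then $z=P_tz_0+K*\sigma$ belongs to $L^\alpha(0,T;W^{1,\alpha}(\T^2))$, and
\[
z_h\to z\ \hbox{ in }L^\beta(Q),\qquad D_ez_h\to e\cdot\nabla z\ \hbox{ in }L^\alpha(Q).
\]
\end{lemma}
\begin{proof}
Formula (\ref{duhamel}) says exactly that $z_h=K_h*\sigma_h$ a.e., where
\[
\sigma_h=h^2\sum_{y\in\T_h^2}\Bigl(z^0(y)\,\delta_{(0,y)}+\dt\sum_{n=0}^{N-1}\theta^n(y)\,\delta_{(t_n,y)}\Bigr).
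\]
Hence also $D_ez_h=(D_eK_h)*\sigma_h$. The measures $\sigma_h$ are bounded. By the uniform continuity of test functions, they converge weakly-$*$ to $\bar\sigma=\delta_0\otimes z_0+\sigma$. Moreover, $z=K*\bar\sigma$ and $\nabla z=(\nabla K)*\bar\sigma$.

In view of Lemma~\ref{lem:Kconv}, it remains to show that $G_h\to G$ in $L^p(Q)$, $p<\infty$, implies $G_h*\sigma_h\to G*\bar\sigma$ in $L^p(Q)$. By (\ref{young}) and density, it is enough to treat the case $G_h=G\in C_c(Q)$. In that case the functions $G*\sigma_h$ are uniformly bounded and converge pointwise to $G*\bar\sigma$.
\end{proof}

\section{Passage to the continuous system}\label{sec:limit}

\subsection{Convergence of the discrete solutions}
The functions $f_h$ and $w_h(T-\cdot)$ are bounded in $L^1(Q)$. Along a subsequence, they converge weakly-$*$ to measures $\sigma$ and $\omega$ on $\overline Q$. By Lemma~\ref{lem:compact},
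\begin{equation}\label{ulim}
u_h\to\tilde u=P_tu_0+K*\sigma\ \hbox{ in }L^\beta(Q),\qquad \nabla_hu_h\to J\nabla\tilde u\ \hbox{ in }L^\alpha(Q),
\end{equation}
and $\tilde u\in L^\alpha(0,T;W^{1,\alpha}(\T^2))$.

By linearity, $m^{N-n}=R^nm^N+\diver_hZ^n$, where the $\R^4$-valued function $Z$ solves (\ref{heat}) with $\theta^n=w^{N-1-n}$ and $Z^0=0$. We apply the same lemma to $R^nm^N$ and to the components of $Z$. It shows that $m_h$ converges in $L^1(Q)$ to the function $\tilde m\ge0$ given by
\begin{equation}\label{mlim}
\tilde m(T-\cdot)=P_tm_T+\diver\bigl(K*J^\top\omega\bigr).
\end{equation}
By Lemma~\ref{lem:m} and interpolation, this convergence holds in every $L^\beta(Q)$.

After a further extraction, $u_h$, $\nabla_hu_h$ and $m_h$ converge a.e. Since $F$, $g$ and $g_q$ are continuous, ($\mathbf{g_2}$) and (\ref{Hp}) show that, a.e. in $Q$,
\begin{gather*}
f_h\to f:=F(\tilde m)-H(\cdot,\nabla\tilde u),\qquad J^\top b_h\to\tilde b:=H_p(\cdot,\nabla\tilde u),\\
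\ell_h\to\tilde b\cdot\nabla\tilde u-H(\cdot,\nabla\tilde u).
\end{gather*}
By Lemmas \ref{lem:energy} and \ref{lem:m} and Vitali's theorem, $F(m_h)\to F(\tilde m)$ and $J^\top w_h\to\tilde m\tilde b$ in $L^1(Q)$. In particular,
\begin{equation}\label{omega}
J^\top\omega=(\tilde m\tilde b)(T-\cdot).
\end{equation}
Fatou's lemma in (\ref{energy}) gives $f\in L^1(Q)$, $\tilde m|\tilde b|^2\in L^1(Q)$, and assertion (i).

\subsection{The limit in the discrete Bellman equation}\label{sec:bellman}
We have to show that $\sigma$ can be replaced by $f$ in (\ref{ulim}).

\paragraph{Step 1: $\tilde u$ is a subsolution}
By (\ref{growth}), $f_h\le F(m_h)+C(1+|\nabla_hu_h|)$, and the right hand side converges in $L^1(Q)$. Fatou's lemma gives $\int\varphi\,d\sigma\le\int_Q\varphi f$ for all nonnegative $\varphi\in C(\overline Q)$. Thus $\sigma=f-\mu$, where $\mu$ is a nonnegative measure on $\overline Q$, and $\cL\tilde u=f-\mu$ in ${\mathcal D}'(Q)$.

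\paragraph{Step 2: an inequality for the exponential}
Let $\lambda=2C_0/\nu$, with $C_0$ as in (\ref{growth}), and let $v^n=\exp(-\lambda u^n)$. These functions are uniformly bounded by Lemma~\ref{lem:barrier}. With $\psi(s)=\exp(-s)-1+s$, we have the identity
\[
\Delta_hv^{n+1}=\lambda v^{n+1}\bigl(r^n-\Delta_hu^{n+1}\bigr),\qquad r^n=\frac1{\lambda h^2}\sum_e\psi\bigl(\lambda hD_eu^{n+1}\bigr).
\]
By convexity, $v^{n+1}-v^n\le-\lambda v^{n+1}(u^{n+1}-u^n)$. Therefore
\begin{equation}\label{dv}
\frac{v^{n+1}-v^n}{\dt}-\nu\Delta_hv^{n+1}+\lambda v^{n+1}\bigl(f^n+\nu r^n\bigr)\le0 .
\end{equation}
We read this as an inequality in $Q$, for $t_n<t\le t_{n+1}$. The functions $\exp(-\lambda u_h)$ converge to $v=\exp(-\lambda\tilde u)$ in $L^1(Q)$. Moving the differences onto a test function, we see that the sum of the first two terms tends to $\cL v$ in ${\mathcal D}'(Q)$.

Since $\psi(s)\ge(s^-)^2/2$, (\ref{growth}) and the choice of $\lambda$ give $f^n+\nu r^n\ge\inf F-C_0$. The third term in (\ref{dv}) is thus uniformly bounded from below. Since $\psi(s)=s^2/2+O(|s|^3)$ near $0$, it tends a.e. to $\lambda v(f+\nu\lambda|\nabla\tilde u|^2)$. As $\nabla v=-\lambda v\nabla\tilde u$, Fatou's lemma shows that $|\nabla v|^2/v\in L^1_{\rm loc}(Q)$ and
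\begin{equation}\label{cv}
\cL v+\nu\frac{|\nabla v|^2}{v}\le-\lambda vf\qquad\hbox{in }{\mathcal D}'(Q).
\end{equation}

\paragraph{Step 3: $\tilde u$ is a supersolution}
Inequality (\ref{cv}) is preserved by mollification. Indeed, let $\eta_\eps\ge0$ be a standard mollifier in $(t,x)$, let $\delta>0$, and set $V=\eta_\eps*v+\delta$ for $\eps<t<T-\eps$. By the Cauchy-Schwarz inequality, $|\nabla V|^2/V\le\eta_\eps*(|\nabla v|^2/v)$. Since $V$ is smooth and positive,
\[
\cL\log V=\frac1V\Bigl(\cL V+\nu\frac{|\nabla V|^2}V\Bigr)\le-\lambda\,\frac{\eta_\eps*(vf)}{V}.
\]
As $\eps\to0$, both $\log V$ and the right hand side converge in $L^1_{\rm loc}(Q)$, so that $\cL\log(v+\delta)\le-\lambda fv/(v+\delta)$. We now let $\delta\to0$. Since $\log v=-\lambda\tilde u$ and $f$ are integrable, dominated convergence gives $\cL\tilde u\ge f$. With Step 1, this means that $\mu(Q)=0$.

\paragraph{Step 4: the initial condition}
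The part of $\mu$ carried by $\{t=T\}$ does not contribute to (\ref{ulim}). Let $a\ge0$ be the mass of $\mu$ on $\{t=0\}$. We integrate (\ref{ulim}) in $x$ and use Lemma~\ref{lem:barrier}: for every smooth $\phi\le u_0$ and a.e. $t$,
\[
\int_{\T^2}u_0-a+\int_0^t\!\!\int_{\T^2}f=\int_{\T^2}\tilde u(t)\ge\int_{\T^2}\phi-C_\phi t .
\]
Letting $t\to0$, and then $\phi\to u_0$ uniformly, we find $a=0$. Hence
\[
\tilde u(t)=P_tu_0+\int_0^tP_{t-s}f(s)\,ds .
\]
Since $f\in L^1(Q)$ and $P_t$ is a strongly continuous semigroup on $L^1(\T^2)$, assertions (ii) and (iii) hold for $\tilde u$.

\subsection{The limit in the discrete Fokker-Planck equation}
Set $\rho=\tilde m(T-\cdot)$ and $b=\tilde b(T-\cdot)$. By (\ref{mlim}) and (\ref{omega}), for a.e. $t$,
\begin{equation}\label{mild}
\rho(t)=P_tm_T+\diver W(t),\qquad W(t)=\int_0^tP_{t-s}(\rho b)(s)\,ds .
\end{equation}
This is Duhamel's formula for $\cL\rho=\diver(\rho b)$, $\rho(0)=m_T$. Thus, for these $t$ and every smooth $\zeta$,
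\begin{equation}\label{weak}
\int_{\T^2}\rho(t)\zeta(t)-\int_{\T^2}m_T\zeta(0)=\int_0^t\!\!\int_{\T^2}\rho\,\bigl(\partial_s\zeta+\nu\Delta\zeta-b\cdot\nabla\zeta\bigr).
\end{equation}
In particular (\ref{FP}) holds, and $\rho(t)$ is a probability density. We also know that $\rho\in L^\beta(Q)$ and that $B=\|\sqrt\rho\,b\|_{L^2(Q)}$ is finite. Only the regularity of $\rho$ remains to be checked.

\begin{lemma}\label{lem:FP}
We have $\rho\in C([0,T];L^1(\T^2))\cap L^\alpha(0,T;W^{1,\alpha}(\T^2))$ and $\rho(0)=m_T$.
\end{lemma}
\begin{proof}
Fix $t$ such that (\ref{mild}) holds. For a smooth $\phi$ with $|\phi|\le1$, let $\varphi(s)=P_{t-s}\phi$ and $X^2=\int_0^t\int_{\T^2}\rho|\nabla\varphi|^2$. The function $\zeta=\varphi^2$ satisfies $0\le\zeta\le1$ and $\partial_s\zeta+\nu\Delta\zeta=2\nu|\nabla\varphi|^2$. So (\ref{weak}) gives $2\nu X^2\le1+2BX$, whence $X\le C$, uniformly in $t$ and $\phi$.

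For $\delta>0$, let $\rho^\delta(t)=P_tm_T+\diver P_\delta W((t-\delta)^+)$. This function belongs to $C([0,T];L^1(\T^2))$, because $W$ does and $\diver P_\delta$ is bounded on $L^1$. It equals $m_T$ at $t=0$. By (\ref{mild}),
\[
\int_{\T^2}\bigl(\rho(t)-\rho^\delta(t)\bigr)\phi=-\int_{(t-\delta)^+}^t\int_{\T^2}\rho\,b\cdot\nabla\varphi .
\]
We apply the Cauchy-Schwarz inequality and take the supremum over $\phi$:
\begin{equation}\label{TV}
\|\rho(t)-\rho^\delta(t)\|_1\le C\Bigl(\int_{(t-\delta)^+}^t\int_{\T^2}\rho|b|^2\Bigr)^{1/2}.
\end{equation}
The right hand side tends to $0$ with $\delta$, uniformly in $t$. Hence $\rho^\delta$ converges in $C([0,T];L^1(\T^2))$ to a representative of $\rho$, and $\rho(0)=m_T$.

For the gradient, we use the classical entropy computation. The function $\rho_\eps=P_\eps\rho$ is smooth in $x$, absolutely continuous in $t$, and bounded from below by $\min K(\eps,\cdot)>0$. It solves $\cL\rho_\eps=\diver P_\eps(\rho b)$, and $|P_\eps(\rho b)|^2\le\rho_\eps\,P_\eps(\rho|b|^2)$ by the Cauchy-Schwarz inequality. Multiplying the equation by $\log\rho_\eps$ and integrating over $Q$, we obtain
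\[
\nu Y^2\le\log\|m_T\|_\infty+BY,\qquad\hbox{where } Y^2=\int_Q\frac{|\nabla\rho_\eps|^2}{\rho_\eps}.
\]
So $Y\le C$. With $\frac2\alpha=1+\frac1\beta$, H\"older's inequality gives $\|\nabla\rho_\eps\|_{L^\alpha(Q)}\le Y\|\rho\|_{L^\beta(Q)}^{1/2}\le C$. Letting $\eps\to0$, we get $\nabla\rho\in L^\alpha(Q)$ for $1<\alpha<\frac43$, hence also for $\alpha=1$.
\end{proof}

This gives the remaining assertions on $\tilde m$, and Theorem~\ref{main} is proved.

\begin{thebibliography}{99}

\bibitem{ACCD} Y. Achdou, F. Camilli and I. Capuzzo-Dolcetta, \emph{Mean field games: convergence of a finite difference method}, SIAM J. Numer. Anal., 51 (2013), pp.~2585--2612.

\bibitem{ACD} Y. Achdou and I. Capuzzo-Dolcetta, \emph{Mean field games: numerical methods}, SIAM J. Numer. Anal., 48 (2010), pp.~1136--1162.

\bibitem{AL} Y. Achdou and M. Lauri\`ere, \emph{Mean field games and applications: numerical aspects}, in Mean Field Games, Springer, Cham, 2020, pp.~249--307; arXiv:2003.04444.

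\bibitem{AP} Y. Achdou and A. Porretta, \emph{Convergence of a finite difference scheme to weak solutions of the system of partial differential equations arising in mean field games}, SIAM J. Numer. Anal., 54 (2016), pp.~161--186; arXiv:1504.05705.

\bibitem{BP} P. Baras and M. Pierre, \emph{Probl\`emes paraboliques semi-lin\'eaires avec donn\'ees mesures}, Applicable Anal., 18 (1984), pp.~111--149.

\bibitem{BS} G. R. Barrenechea and A. J. Salgado, \emph{Finite element approximation to linear, second order, parabolic problems with $L^1$ data}, arXiv:2510.05331, 2025.

\bibitem{BG} L. Boccardo and T. Gallou\"et, \emph{Nonlinear elliptic and parabolic equations involving measure data}, J. Funct. Anal., 87 (1989), pp.~149--169.

\bibitem{BMP} L. Boccardo, F. Murat and J.-P. Puel, \emph{Existence de solutions non born\'ees pour certaines \'equations quasi-lin\'eaires}, Portugal. Math., 41 (1982), pp.~507--534.

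\bibitem{BRS} V. I. Bogachev, M. R\"ockner and S. V. Shaposhnikov, \emph{Distances between transition probabilities of diffusions and applications to nonlinear Fokker-Planck-Kolmogorov equations}, J. Funct. Anal., 271 (2016), pp.~1262--1300.

\bibitem{BLP} J. F. Bonnans, K. Liu and L. Pfeiffer, \emph{Error estimates of a theta-scheme for second-order mean field games}, ESAIM Math. Model. Numer. Anal., 57 (2023), pp.~2493--2528.

\bibitem{FKP} U. S. Fjordholm, K. H. Karlsen and P. H. C. Pang, \emph{Semi-discrete heat equations with variable coefficients and the parametrix method}, arXiv:2506.18649, 2025.

\bibitem{GLL} T. Gallou\"et, A. Larcher and J.-C. Latch\'e, \emph{Convergence of a finite volume scheme for the convection-diffusion equation with $L^1$ data}, Math. Comp., 81 (2012), pp.~1429--1454.

\bibitem{HCM} M. Huang, P. E. Caines and R. P. Malham\'e, \emph{Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\epsilon$-Nash equilibria}, IEEE Trans. Automat. Control, 52 (2007), pp.~1560--1571.

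\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.

\bibitem{P} A. Porretta, \emph{Weak solutions to Fokker-Planck equations and mean field games}, Arch. Ration. Mech. Anal., 216 (2015), pp.~1--62.

\end{thebibliography}

\end{document}
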